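# Asymptotically Optimal Static Denial-of-Service Attack Energy Management Against an Unknown Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denial-of-service attacker with energy budget $\Delta$ jams the SINR-based link between a sensor and a remote estimator. The best timing of a constant-power attack is known to be the same for all plants, but the best power is not. We ask what an open-loop attacker loses if it knows the channel and nothing about the plant. The loss is the worst ratio, over plants of order at most $d$, between the largest estimation error an informed constant-power attacker can cause and the expected error actually caused.

We fix the channel and the power range and let $\Delta\to\infty$. The horizon is subexponential in $\Delta$ and long enough to spend the budget at the lowest power. For both the terminal and the average error, the best deterministic constant-power attack has ratio $e^{\Gamma\Delta+o(\Delta)}$. If the power is drawn at random, the optimal ratio is $(1+o(1))\kappa d\sqrt\Delta$ for $d=o(\sqrt\Delta)$, and $(1+o(1))\chi\Delta$ for $d/\sqrt\Delta\to\infty$. The positive constants $\Gamma,\kappa,\chi$ are explicit. In the first range, one power distribution is asymptotically optimal for all orders and both indexes. For normal system matrices the factor $d$ disappears. Time-varying power changes the optimal randomized ratio by at most a constant factor.

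## I. Introduction

Remote estimators in cyber-physical systems often receive their data over wireless links, which exposes them to denial-of-service (DoS) attacks. A jammer lowers the signal-to-interference-plus-noise ratio (SINR) and thereby raises the packet dropout probability. With limited energy, it must choose between a short strong attack and a long weak one.

The question of when to jam was settled by Zhang et al. [2] for an ideal channel, and by Qin et al. [3] for a channel that also drops packets on its own. The optimal schedules do not depend on the plant. The question of which power to use was studied in [4], [5], and then by Qin, Li, Shi and Kang [1] for the SINR-based network. They give sufficient conditions for the longest attack to be optimal. When these fail, they find the optimal power by an exhaustive search, which needs the plant matrices and noise covariances.

The plant is also known to the attacker in the Markov decision formulations [6], [7] and in the games [8], [9]. The model-free attacker of [10] injects false data and relies on eavesdropped measurements.

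A jammer can survey a radio link, but it may have no access to the process behind it, especially if the packets are encrypted. In the problem of [1], the power level is the one decision for which this matters. We therefore ask how much protection a secret plant model provides, and how an attacker should choose its power without the model. We are not aware of an earlier treatment of this question.

The contributions are listed below. They hold for both error indexes, for open-loop attacks, and in the large-budget regime (4).

1. The best deterministic constant-power attack loses a factor $e^{\Gamma\Delta+o(\Delta)}$, already for scalar plants. We determine $\Gamma$.
2. Randomizing the power reduces the loss to order $\min\{d\sqrt\Delta,\Delta\}$ for plants of order at most $d$. We find the leading constant in both extreme ranges. If $\beta(p)$ is the dropout probability at power $p\in[\underline\delta,\overline\delta]$ and $d=o(\sqrt\Delta)$, the optimal ratio is
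$$(1+o(1))\;d\,\sqrt{\frac{\Delta}{2\pi}}\int_{\underline\delta}^{\overline\delta}\sqrt{\frac{-(\log\beta)''(p)}{p}}\;\mathrm dp .$$
The normalized integrand is the limiting density of a power distribution that attains it.
3. Normal system matrices of any order have the same asymptotic ratio as scalar plants. Time-varying power does not change the order of the randomized ratio, and does not remove the exponential loss of deterministic attacks.

Two ideas come from other fields. Mixing with a density given by the square root of a curvature (Jeffreys' prior), with extra mass near the boundary, is the method of universal coding and universal portfolios [11]–[13]. The dependence on $d$ uses the shift-averaging idea behind pointwise inequalities for exponential sums [14], [15].

Section II states the problem, and Section III analyzes the error under a given attack. Sections IV, V and VI treat deterministic, randomized and time-varying attacks. Section VII gives examples and Section VIII concludes. The longer proofs are in the Appendix.

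*Notations:* $X'$ is the transpose of $X$, $\mathrm{Tr}\,X$ its trace and $\|X\|_F$ its Frobenius norm. $\Phi$ is the standard normal distribution function. $I\triangle B$ is the symmetric difference of two sets. A *window* is a set of consecutive slots in $\{1,\dots,T\}$. The positive constants $c,\bar c$ depend only on the channel and the power range, and may change from line to line.

## II. Problem Setup

We use the model of [1]. A plant of order $d$ is
$$\mathbf x_{k+1}=A\mathbf x_k+\mathbf w_k,\qquad \mathbf y_k=C\mathbf x_k+\mathbf v_k,\qquad \mathbf x_k\in\mathbb R^d,$$
with independent white Gaussian noises of covariances $Q\ge0$ and $R>0$. The pair $(A,C)$ is detectable and $(A,\sqrt Q)$ is controllable.

The sensor transmits its steady-state Kalman estimate, whose error covariance is $\overline P$. Let $h(X)=AXA'+Q$. The remote error covariance starts at $P_0=\overline P$. It equals $\overline P$ when packet $k$ arrives and $h(P_{k-1})$ otherwise.

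The attacker chooses powers $\delta=(\delta_1,\dots,\delta_T)$ in advance. Given $\delta$, packets are dropped independently with probabilities $\beta(\delta_k)$, where
$$\beta(p)=1-\Phi\Big(\sqrt{\tfrac{2\delta^sG^s}{pG^a+\sigma^2}}\Big)^L.\tag{1}$$
Here $\delta^s$ is the sensor power, $G^s$ and $G^a$ are channel gains, $\sigma^2>0$ is the noise power and $L$ is the packet length. Write $\alpha=\beta(0)>0$.

Fix $0<\underline\delta<\overline\delta$. Let $\mathcal V$ be the set of allocations with $\delta_k\in\{0\}\cup[\underline\delta,\overline\delta]$ and $\sum_k\delta_k\le\Delta$. Let $\mathcal S\subset\mathcal V$ be the set of *static* allocations, whose nonzero entries are equal. This is the feasible set of [1, Problem 1].

The index $J(\delta)$ is either the *terminal error* $\mathrm{Tr}\,\mathbb E[P_T]$ or the *average error* $\sum_{k=1}^T\mathrm{Tr}\,\mathbb E[P_k]$. We omit the factor $1/T$, which cancels in all ratios. With $H=h(\overline P)-\overline P\ge0$, define the *weights* of the plant by
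$$w_0=\mathrm{Tr}\,\overline P,\qquad w_i=\mathrm{Tr}[h^i(\overline P)-h^{i-1}(\overline P)]=\|A^{i-1}H^{1/2}\|_F^2\quad(i\ge1).$$
After a run of $\tau$ losses, $\mathrm{Tr}\,P_k=w_0+\dots+w_\tau$. Hence
$$J(\delta)=\sum_{i=0}^Tw_iG_\delta(i),\qquad G_\delta(i)=\sum_{I}\prod_{k\in I}\beta(\delta_k)\quad(i\ge1).\tag{2}$$
For the terminal error, $I$ is the last window of length $i$, and $G_\delta(0)=1$. For the average error, $I$ runs over all windows of length $i$, and $G_\delta(0)=T$.

An attacker that does not know the plant draws $\delta$ from a distribution $\mu$. Its competitive ratio is
$$\mathcal R_d(\mu)=\sup_{\text{plants of order}\le d}\ \frac{\max_{\delta\in\mathcal S}J(\delta)}{\int J\,\mathrm d\mu}.\tag{3}$$

*Problem 1:* Find $\mathcal R_d=\inf\mathcal R_d(\mu)$ over distributions on $\mathcal S$. Find also $\mathcal R_d^{\rm det}$, the same infimum over point masses.

We keep the channel and the power range fixed and assume
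$$\Delta\to\infty,\qquad T=T(\Delta)\ge\Delta/\underline\delta,\qquad \log T=o(\Delta).\tag{4}$$
Inequalities involving $c,\bar c$ are asserted for all large $\Delta$. The order $d$ may depend on $\Delta$, and no $o(1)$ term depends on the plant.

## III. Estimation Error Under a Given Attack

### A. The Dropout Curve

Let $\varphi(p)=\log(\beta(p)/\alpha)$, so that $\varphi(0)=0$.

*Lemma 1:* The function $\varphi$ is smooth on $[0,\overline\delta]$, with $\varphi'>0$ and $\varphi''<0$.

*Proof:* A log-concave density has log-concave distribution and survival functions [16]. Thus $\Phi$ is log-concave, hence so is the density $L\Phi^{L-1}\Phi'$, and $\lambda=\log(1-\Phi^L)$ satisfies $\lambda'<0$ and $\lambda''\le0$. The argument $z(p)$ of $\Phi$ in (1) has $z'<0<z''$. Therefore $\varphi'=\lambda'z'>0$ and $\varphi''=\lambda''(z')^2+\lambda'z''<0$. ∎

Nothing else about (1) is used, so all results hold for any dropout curve with $\alpha>0$ and these properties. Put
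$$a(p)=p\varphi'(p),\qquad b(p)=\varphi(p)-p\varphi'(p).$$
Both functions are positive on $[\underline\delta,\overline\delta]$.

### B. Reduction to Bursts

*Lemma 2 ([3]; see [1, Lemmas 1 and 5]):* Fix the attack power and the number $n$ of jammed slots. For every plant, the terminal error is maximized by jamming the last $n$ slots. The average error is maximized by jamming $n$ consecutive slots whose left and right margins differ by at most one.

Let $n_1=\lceil\Delta/\overline\delta\rceil$, $n_2=\lfloor\Delta/\underline\delta\rfloor$, $\mathcal N=\{n_1,\dots,n_2\}$ and $p_n=\Delta/n$. For $n\in\mathcal N$, *burst $n$* uses power $p_n$ on the $n$ slots given by Lemma 2. We write $J_n$ and $G_n$ for its values in (2).

*Lemma 3:* Let $\delta\in\mathcal S$ jam $n$ slots. For every plant, $J(\delta)\le J_n$ if $n\ge n_1$, and $J(\delta)\le\bar cJ_{n_1}$ if $n<n_1$.

*Proof:* By (2), $J$ is nondecreasing in each $\delta_k$. If $n\ge n_1$, then $n\in\mathcal N$ and the power is at most $p_n$, so Lemma 2 applies.

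Otherwise, ignore the budget, jam $n_1$ slots at power $\overline\delta$, and apply Lemma 2. Each product in (2) then exceeds that of burst $n_1$ by at most the factor
$$\exp\{n_1[\varphi(\overline\delta)-\varphi(p_{n_1})]\}\le\exp\{\overline\delta\varphi'(0)\},\tag{5}$$
because $n_1\overline\delta-\Delta\le\overline\delta$. ∎

Under burst $n$, the largest product over a window of length $i\ge1$ is
$$S_n(i)=\alpha^ie^{\min(i,n)\varphi(p_n)},\qquad\text{so}\qquad S_n(i)\le G_n(i)\le TS_n(i).$$
Let $F(t)=t\varphi(\Delta/t)$. With $p=\Delta/t$, we have $F'(t)=b(p)$, $F''(t)=p^3\varphi''(p)/\Delta$ and $F'''(t)=O(\Delta^{-2})$ on $[n_1,n_2]$. For $m\in\mathcal N$, define
$$M_m=S_m(m)=\alpha^me^{F(m)},\qquad r_m=\frac{e^{-b(p_m)}}{\alpha},\qquad s_m=\sqrt{\frac{\Delta}{p_m^3|\varphi''(p_m)|}} .$$
Put $\ell=\lceil\Delta^{3/5}\rceil$. For $m,m+j\in\mathcal N$, Taylor's formula for $F$ gives
$$M_{m+j}=M_m\,r_m^{-j}g_m(j),\qquad e^{-\bar cj^2/\Delta}\le g_m(j)\le e^{-cj^2/\Delta},\tag{6}$$
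$$g_m(j)=(1+o(1))\,e^{-j^2/(2s_m^2)}\quad\text{uniformly for }|j|\le2\ell.\tag{7}$$
Since $\ell^3/\Delta^2\to0$, (7) also holds with $s_{m+j}$ in place of $s_m$.

### C. Which Loss Runs an Attack Produces

Burst $n$ is efficient only for loss runs of length close to $n$. To make this precise, define for $j\in\mathbb Z$
$$K^T(p,j)=\begin{cases}e^{-a(p)|j|},&j\le0,\\ e^{-b(p)j},&j\ge0,\end{cases}\qquad K^A(p,j)=\Big(|j|+\coth\frac{\varphi(p)}2\Big)K^T(p,j).$$
Let $K=K^T$ for the terminal error and $K=K^A$ for the average error. The functions
$$Z(p)=\sum_jK(p,j),\qquad K^*(p)=\max_jK(p,j)$$
are continuous and at least $1$. For $n,i\in\mathcal N$, put $K_{n,i}=G_n(i)/M_i$ and $D_n=\min(n-n_1,n_2-n)$. Let $\mathcal N^\circ=\{i\in\mathcal N:D_i\ge3\ell\}$.

*Lemma 4:* We have $K_{n,n}\ge1$ and $K_{n,i}\le\bar ce^{-c|i-n|}$. For each fixed $j$, $K_{n,n+j}=K(p_n,j)+o(1)$ uniformly over $D_n\ge\sqrt\Delta$.

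*Proof:* See the Appendix. ∎

The exponential bound allows us to pass to the limit in sums. For any fixed continuous $\psi$, uniformly over $D_i\ge\ell$,
$$\sum_{n\in\mathcal N}\psi(p_n)K_{n,i}=\psi(p_i)Z(p_i)+o(1),\qquad\max_{n\in\mathcal N}K_{n,i}=K^*(p_i)+o(1).\tag{8}$$
Likewise, uniformly over $n\in\mathcal N$,
$$\sum_{i\in\mathcal N^\circ}\frac{K_{n,i}}{Z(p_i)}\le\begin{cases}1+o(1),&D_n\ge\ell,\\ o(1),&D_n<\ell.\end{cases}\tag{9}$$

The next lemma covers all allocations.

*Lemma 5:* Let $\delta\in\mathcal V$, and let $B$ be its set of jammed slots.

1. We have $\sum_{i\in\mathcal N}G_\delta(i)/M_i\le\bar c$. Moreover, $G_\delta(i)/M_i\le Te^{-c|i-|B||}$ for $i\in\mathcal N$.
2. For $n_2<i\le T$, $G_\delta(i)\le\bar cG_{n_2}(i)$.
3. For $0\le i<n_1$, $G_\delta(i)\le\bar cG_{n_1}(i)$.

*Proof:* See the Appendix. ∎

Writing $y_i=w_iM_i$, we obtain for every plant and every $\delta\in\mathcal V$
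$$J(\delta)\le\sum_{i\in\mathcal N}y_i\frac{G_\delta(i)}{M_i}+\bar c\,(J_{n_1}+J_{n_2}).\tag{10}$$

### D. Which Weights a Plant Produces

The weights of a low-order plant cannot have a sharp peak. The following is a discrete form of the shift-averaging argument of Borwein and Erdélyi [14]. Related bounds for Gaussian weights appear in [15].

*Lemma 6:* Let $u$ be a probability vector on $\{-N,\dots,N\}$, and let $v(j)=\sum_tu(t+j)u(t)$. For every plant of order at most $d$, every $r>0$ and every $i>2N$,
$$w_i\le d\sum_{|j|\le2N}v(j)\,r^{-j}w_{i+j}.$$
If $A$ is normal, the factor $d$ can be omitted.

*Proof:* Let $f(j)$ be one fixed entry of the matrix $r^{-j/2}A^{i-1+j}H^{1/2}$. Define
$$X_{tz}=\sqrt{u(t)u(z)}\,f(t-z),\qquad |t|,|z|\le N.$$
Since $A^{i-1+t-z}=A^{N+t}A^{i-1-N-z}$, the rank of $X$ is at most $d$. The absolute trace is at most the sum of the singular values, so
$$f(0)^2=(\mathrm{Tr}\,X)^2\le d\,\|X\|_F^2=d\sum_jv(j)f(j)^2.$$
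Summing over all entries proves the first claim.

If $A$ is normal with eigenvalues $\lambda_k$, then $w_i$ is a fixed nonnegative combination of the $|\lambda_k|^{2(i-1)}$. Thus $2w_i\le2\sqrt{w_{i-j}w_{i+j}}\le r^jw_{i-j}+r^{-j}w_{i+j}$. Since $v$ is a symmetric probability vector, the second claim follows. ∎

*Lemma 7:* Let $A_0\in\mathbb R^{d\times d}$ and $\eta,\zeta\in\mathbb R^d$. The sequence $w_0=0$, $w_i=(\eta'A_0^{i-1}\zeta)^2$ for $1\le i\le T$, is a limit of weight sequences of plants of order $d$.

*Proof:* Let $W=(\eta\eta'+\epsilon I)^{1/2}$. Take $A=WA_0W^{-1}$, $C=I$, $R=\epsilon_1I$ and $Q=W\zeta\zeta'W+\epsilon_1I$. The measurement is itself an estimate of the state, so $\overline P\le R$. As $\epsilon_1\to0$, we get $w_0\to0$, $H\to W\zeta\zeta'W$ and $w_i\to\|WA_0^{i-1}\zeta\|^2$. Now let $\epsilon\to0$. ∎

The inequalities in Lemma 3 and the inequality $J(\delta)\le\mathcal R_d(\mu)\int J\,\mathrm d\mu$, $\delta\in\mathcal S$, are linear in the weights. They therefore remain valid for these limit sequences.

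## IV. Optimal Deterministic Attack Energy Management

Define
$$\Psi(p,q)=\frac{\varphi(q)}q-\frac{\varphi(p)}{\max(p,q)},\qquad\Gamma=\min_{p\in[\underline\delta,\overline\delta]}\ \max_{q\in[\underline\delta,\overline\delta]}\Psi(p,q).$$
The function $\varphi(p)$ is strictly increasing and $\varphi(p)/p$ is strictly decreasing. Hence $\Psi(p,q)>0$ for $p\ne q$, and $\Gamma>0$ by compactness.

*Theorem 1:* Under (4), for both indexes and uniformly in $d\ge1$,
$$\mathcal R_d^{\rm det}=e^{\Gamma\Delta+o(\Delta)}.$$

*Proof:* For $n,i\in\mathcal N$ we have $M_i/S_n(i)=e^{\Delta\Psi(p_n,p_i)}$. Let $\Theta_n$ be the maximum of this quantity over $i\in\mathcal N$. By continuity, $\min_n\Theta_n=e^{\Gamma\Delta+o(\Delta)}$.

For $i<n_1$ we have $S_{n_1}(i)/S_n(i)\le M_{n_1}/S_n(n_1)$. For $i>n_2$ we have $S_{n_2}(i)/S_n(i)=M_{n_2}/S_n(n_2)$. Lemma 5 therefore gives $G_\delta(i)\le\bar cT\Theta_nG_n(i)$ for all $i$ and all $\delta\in\mathcal V$. So burst $n$ has ratio at most $\bar cT\Theta_n$.

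Conversely, let $\delta\in\mathcal S$. By Lemma 3, there is an $n$ with $J(\delta)\le\bar cJ_n$ for all plants. Let $i$ attain $\Theta_n$. Take $r=1/\beta(p_n)$ if $i\le n$, and $r=1/\alpha$ otherwise. Then $k\mapsto r^kS_n(k)$ is maximal at $k=i$.

By Lemma 7, the weights $w_0=0$, $w_k=r^k$ are a limit of scalar plants. For them, $J_n\le T^2r^iS_n(i)$ and $J_i\ge r^iM_i$. The ratio of $\delta$ is thus at least $c\Theta_n/T^2$. Since $\log T=o(\Delta)$, the two bounds match. ∎

## V. Optimal Randomized Attack Energy Management

### A. Two Randomized Attacks

Define
$$\kappa=\frac1{\sqrt{2\pi}}\int_{\underline\delta}^{\overline\delta}\sqrt{\frac{|\varphi''(p)|}p}\,\mathrm dp,\qquad\chi=\int_{\underline\delta}^{\overline\delta}\frac{K^*(p)}{Z(p)}\frac{\mathrm dp}{p^2}.$$
The constant $\kappa$ is the same for both indexes. Let $\mu^*$ and $\mu^\infty$ choose burst $n\in\mathcal N$ with probability proportional to, respectively,
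$$\nu_n=\frac1{\sqrt{2\pi}\,s_n}+\frac{\Delta^{1/4}}{1+D_n},\qquad\nu_n^\infty=\frac{K^*(p_n)}{Z(p_n)}+\Delta^{1/4}\,\mathbf 1\{n\notin\mathcal N^\circ\}.$$
The second terms cover plants whose best power is near an end of the range. Their totals are $O(\Delta^{1/4}\log\Delta)$ and $O(\Delta^{17/20})$. Since $p_n-p_{n+1}=(1+o(1))p_n^2/\Delta$, Riemann summation gives
$$\sum_n\nu_n=(1+o(1))\kappa\sqrt\Delta,\qquad\sum_n\nu_n^\infty=(1+o(1))\chi\Delta.\tag{11}$$
It also shows that the power under $\mu^*$ has a limiting density proportional to $\sqrt{|\varphi''(p)|/p}$.

*Proposition 1:* Under (4), uniformly in $d$,
$$\mathcal R_d(\mu^*)\le(1+o(1))\kappa d\sqrt\Delta,\qquad\mathcal R_d(\mu^\infty)\le(1+o(1))\chi\Delta.$$
Over plants with normal $A$, the first bound holds without the factor $d$.

*Proof:* See the Appendix. ∎

### B. Lower Bounds

*Proposition 2:* Under (4), the following bounds hold uniformly in $\mu$.

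1. If $d=o(\sqrt\Delta)$ and $\mu$ is a distribution on $\mathcal S$, then $\mathcal R_d(\mu)\ge(1-o(1))\kappa d\sqrt\Delta$.
2. If $d/\sqrt\Delta\to\infty$ and $\mu$ is a distribution on $\mathcal S$, then $\mathcal R_d(\mu)\ge(1-o(1))\chi\Delta$.
3. For every $d$ and every distribution $\mu$ on $\mathcal V$, $\mathcal R_d(\mu)\ge c\min\{d\sqrt\Delta,\Delta\}$.

*Proof:* See the Appendix. ∎

### C. Closed-form Solution

*Theorem 2:* Under (4), for both indexes and all $d\ge1$,
$$c\min\{d\sqrt\Delta,\Delta\}\le\mathcal R_d\le\bar c\min\{d\sqrt\Delta,\Delta\}.$$
Moreover,
$$\mathcal R_d=\begin{cases}(1+o(1))\,\kappa\,d\sqrt\Delta,&d=o(\sqrt\Delta),\\(1+o(1))\,\chi\,\Delta,&d/\sqrt\Delta\to\infty.\end{cases}$$
These asymptotic values are attained by $\mu^*$ and $\mu^\infty$, respectively.

*Proof:* Combine Propositions 1 and 2. ∎

In the first range, the attacker does not need to know the order of the plant. It draws one power from a distribution fixed by the channel, the power range and the budget. The index affects only where the burst is placed.

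*Corollary 1:* Restrict the supremum in (3) to plants with normal $A$, of arbitrary order. Under (4), the optimal ratio is $(1+o(1))\kappa\sqrt\Delta$, and $\mu^*$ attains it.

*Proof:* Use the last statement of Proposition 1, and Proposition 2 with $d=1$. ∎

### D. Comparison with Existing Results

Theorem 2 of [1] gives conditions, not involving the plant, under which the longest attack maximizes the average error. Under those conditions $\mathcal R_d^{\rm det}=1$. Our Theorem 1 shows that, in the regime (4), no deterministic plant-independent rule comes within a subexponential factor of the optimum.

The exhaustive search of [1] reduces the problem to a list of order $\Delta$ candidates. Drawing one uniformly gives an immediate guarantee of order $\Delta$. Our Theorem 2 shows that the true order is $\sqrt\Delta$ for every fixed $d$. The order $\Delta$ is needed only when $d$ is at least of order $\sqrt\Delta$.

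*Remark 1:* Normality of $A$ was assumed in [4] and removed from the sufficient conditions in [1]. For an uninformed attacker it does matter. When $d=o(\sqrt\Delta)$, allowing non-normal matrices multiplies the optimal ratio by $(1+o(1))d$.

*Remark 2:* Like the indexes themselves, the guarantee concerns an expectation, which now includes the attacker's draw. It does not say that a typical draw is nearly optimal.

## VI. Time-Varying Attack Power

An attacker might try to hedge by changing its power during the attack. Let $\mathcal R_d^{\rm var}$ be the value of Problem 1 when $\mathcal S$ is replaced by $\mathcal V$, both for $\mu$ and in the numerator of (3).

*Theorem 3:* Under (4), the following hold for both indexes.

1. For every plant, $\max_{\mathcal V}J\le\bar c\max_{\mathcal S}J$.
2. For all $d$, $c\min\{d\sqrt\Delta,\Delta\}\le\mathcal R_d^{\rm var}\le\bar c\min\{d\sqrt\Delta,\Delta\}$.
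3. Every point mass $\mu$ on $\mathcal V$ has $\mathcal R_1(\mu)\ge e^{c\Delta}$.

*Proof:* Since $y_i\le J_i$, part 1 follows from (10) and part 1 of Lemma 5. Together with Proposition 1, it gives the upper bound in part 2. The lower bound follows from part 3 of Proposition 2. Part 3 is proved in the Appendix. ∎

## VII. Examples

### A. An Exact Solution for Two Slots

Take the terminal error with $T=2$ and $\Delta=\overline\delta=2\underline\delta$. Every static attack is dominated by burst 1 or burst 2. Put
$$\lambda_1=\frac{G_2(1)}{G_1(1)}=\frac{\beta(\underline\delta)}{\beta(\overline\delta)},\qquad\lambda_2=\frac{G_1(2)}{G_2(2)}=\frac{\alpha\beta(\overline\delta)}{\beta(\underline\delta)^2}.$$
Both are less than $1$ by Lemma 1. A scalar plant has $w_2=A^2w_1$, so burst 1 is better for small $|A|$ and burst 2 for large $|A|$.

If burst 1 is chosen with probability $t$, the guaranteed fraction of the optimum is $\min\{t+(1-t)\lambda_1,\ t\lambda_2+1-t\}$. Therefore, for every $d$,
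$$\mathcal R_d^{\rm det}=\frac1{\max(\lambda_1,\lambda_2)},\qquad\mathcal R_d=\frac{2-\lambda_1-\lambda_2}{1-\lambda_1\lambda_2}.$$

### B. Constants in Closed Form

The curve $\beta(p)=\frac12e^{-10/(p+2)}$ has the properties in Lemma 1. Take the power range $[2,20]$ and put $z=p/(p+2)$, so that $\varphi=5z$. Then
$$\sqrt{|\varphi''(p)|/p}\;\mathrm dp=\sqrt{20}\;\mathrm d\sqrt z.$$
Thus $\mu^*$ makes $\sqrt z$ asymptotically uniform, and
$$\kappa=\sqrt{10/\pi}\,\big(\sqrt{10/11}-\sqrt{1/2}\big)\approx0.44.$$

The maximum of $\Psi(p,q)$ over $2\le q\le p$ is $\frac52(z-\frac12)$. Over $q\ge p$ it is $\frac52(1-\sqrt z)^2$. The two agree at $z=9/16$, where the second maximizer $q=6$ is feasible. Hence $\Gamma=5/32$, attained at $p=18/7$.

For this channel and fixed $d$, randomization reduces the loss from $e^{5\Delta/32+o(\Delta)}$ to asymptotically $0.44\,d\sqrt\Delta$.

## VIII. Conclusions

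For large budgets, we determined how much an open-loop jammer loses by not knowing the plant. The worst-case loss is exponential in the budget for deterministic attacks, and of order $\min\{d\sqrt\Delta,\Delta\}$ after one random draw of the power. For static attacks, we found the leading constants and asymptotically optimal distributions when $d\ll\sqrt\Delta$ and when $d\gg\sqrt\Delta$. The constant for $d$ comparable to $\sqrt\Delta$ remains open, as does the same problem for attackers that observe acknowledgments.

## Appendix

### Proof of Lemma 4

Clearly $G_n(n)\ge S_n(n)=M_n$. Let $i=n+j$. By the mean value theorem, there is a $\xi$ between $p_n$ and $p_i$ with
$$\log\frac{S_n(i)}{M_i}=\begin{cases}F(n)-F(i)=-j\,b(\xi),&j\ge0,\\ i[\varphi(p_n)-\varphi(p_i)]=-|j|\,p_n\varphi'(\xi),&j<0.\end{cases}$$
This proves the lemma for the terminal error, where $G_n=S_n$.

For the average error, let $\theta=e^{-\varphi(p_n)}\le e^{-\varphi(\underline\delta)}<1$. A window that meets the burst in $\min(i,n)-t$ slots contributes $S_n(i)\theta^t$. The number of such windows is at most $|j|+1$ for $t=0$, at most $2$ for $0<t<\min(i,n)$, and at most $T$ for $t=\min(i,n)$. By (4), $T\theta^{n_1}\to0$. Hence
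$$\frac{G_n(i)}{S_n(i)}\le|j|+1+\frac{2\theta}{1-\theta}+o(1)=|j|+\coth\frac{\varphi(p_n)}2+o(1),$$
which gives the exponential bound.

The first two counts are exact when both margins of the burst are at least $|j|+t$. Since $T\ge n_2$, the margins are at least $\lfloor D_n/2\rfloor$. For fixed $j$ and $D_n\ge\sqrt\Delta$, the last inequality is therefore an equality up to $o(1)$. ∎

### Proof of Lemma 5

Write $E_I=\sum_{k\in I}\delta_k$. For $n\in\mathcal N$, concavity gives $\varphi(p)\le b(p_n)+\varphi'(p_n)p$, and $F(n)=nb(p_n)+\varphi'(p_n)\Delta$. Summing over $I\cap B$ yields
$$\sum_{k\in I}\varphi(\delta_k)\le F(n)-b(p_n)\,(n-|I\cap B|)-\varphi'(p_n)(\Delta-E_I).\tag{12}$$

*Part 1.* Take $n=|I|=i\in\mathcal N$. Since $\Delta-E_I\ge\underline\delta|B\setminus I|$, (12) gives
$$\prod_{k\in I}\beta(\delta_k)\le M_ie^{-c|I\triangle B|}.$$
The second claim follows because $|I\triangle B|\ge|i-|B||$.

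Let $I_0$ minimize $|I\triangle B|$ among windows with length in $\mathcal N$. Then $|I\triangle I_0|\le2|I\triangle B|$. If $I$ meets $I_0$, then $|I\triangle I_0|$ is the sum of the distances between corresponding endpoints. Otherwise $|I\triangle I_0|\ge2n_1$. Thus
$$\sum_{i\in\mathcal N}\frac{G_\delta(i)}{M_i}\le\Big(\sum_{j\in\mathbb Z}e^{-c|j|/2}\Big)^2+T^2e^{-cn_1}\le\bar c.$$

*Part 2.* Let $|I|=i>n_2$ and $t(I)=n_2-|I\cap B|$. This is nonnegative because $|B|\le n_2$. By (12) with $n=n_2$, the product over $I$ is at most $S_{n_2}(i)e^{-ct(I)}$. This settles the terminal error.

For the average error, let $I_0$ minimize $t$, and let $I$ be its translate by $j$. Since $|I\cap B|+|I_0\cap B|\le n_2+|I\cap I_0|$,
$$2t(I)\ge t(I)+t(I_0)\ge\min\{|j|-(i-n_2),\ n_2\}.$$
Using $t\ge0$ and (4), we get $\sum_Ie^{-ct(I)}\le\bar c(i-n_2+1)$. This sum is also at most $T-i+1$. Exactly $\min(i-n_2,T-i)+1$ windows of length $i$ contain burst $n_2$, and each contributes $S_{n_2}(i)$ to $G_{n_2}(i)$. The claim follows.

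*Part 3.* The case $i=0$ is trivial. Let $1\le|I|=i<n_1$, and now put $t(I)=i-E_I/\overline\delta\ge0$. By the tangent inequality at $\overline\delta$ and by (5), the product over $I$ is at most $\bar cS_{n_1}(i)e^{-ct(I)}$. This settles the terminal error.

For the average error, the windows that miss $B$ contribute at most $(T-i+1)\alpha^i\le G_{n_1}(i)$. Also $G_{n_1}(i)\ge(n_1-i+1)S_{n_1}(i)$. It remains to show that
$$\sum_{I:\,I\cap B\ne\emptyset}e^{-ct(I)}\le\bar c\,(n_1-i+1).\tag{13}$$

Suppose $i\le3n_1/4$. Each window in (13) has $E_I\ge\underline\delta$, and either $E_I\ge i\overline\delta/2$ or $t(I)\ge i/2$. In both cases $e^{-ct(I)}\le\bar cE_I/i$. Since $\sum_IE_I\le i\Delta$, the sum is at most $\bar c\Delta$, which gives (13).

Suppose $i>3n_1/4$. Let $I_0$ minimize $t$, and let $I$ be its translate by $j$. From $E_I+E_{I_0}\le\overline\delta(n_1+|I\cap I_0|)$ we get
$$2t(I)\ge\min\{|j|-(n_1-i),\ n_1/2\}.$$
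Summing as in part 2 gives (13). ∎

### Proof of Proposition 1

Fix a plant of order at most $d$, and let $U=\sum_n\nu_nJ_n$. The endpoint weights give $J_{n_1}+J_{n_2}\le\Delta^{-1/4}U$. By (11) and Lemma 3, the first bound follows once we show that
$$J_m\le(1+o(1))\,dU\qquad\text{for all }m\in\mathcal N.\tag{14}$$

*Step 1: Two basic inequalities.* Put $\Lambda_i=\sum_n\nu_nK_{n,i}$. By (2), Lemma 4 and (8),
$$U\ge\sum_{i\in\mathcal N}\Lambda_iy_i,\qquad\Lambda_i\ge\nu_i,\qquad\Lambda_i\ge(1-o(1))\frac{Z(p_i)}{\sqrt{2\pi}\,s_i}\ \text{ if }D_i\ge\ell.\tag{15}$$
If $2N\le D_i$, then Lemma 6 with $r=r_i$, together with (6), gives
$$y_i\le d\sum_{|j|\le2N}\frac{v(j)}{g_i(j)}\,y_{i+j}.\tag{16}$$

*Step 2: Lengths in $\mathcal N^\circ$.* Let $i\in\mathcal N^\circ$. Take $N=\ell$ and $u(t)$ proportional to $e^{-t^2/s_i^2}$. The normalizing sum is $(1+o(1))\sqrt\pi s_i$. Completing the square gives
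$$v(j)\le\frac{1+o(1)}{\pi s_i^2}\,e^{-j^2/(2s_i^2)}\sum_{t\in\mathbb Z}e^{-2(t+j/2)^2/s_i^2}=\frac{1+o(1)}{\sqrt{2\pi}\,s_i}\,e^{-j^2/(2s_i^2)}.$$
By (7), $v(j)/g_i(j)\le(1+o(1))/(\sqrt{2\pi}s_i)$. For $|j|\le2\ell$ we have $D_{i+j}\ge\ell$ and $p_{i+j}=p_i+o(1)$. So (15) and (16) yield
$$Z(p_i)\,y_i\le(1+o(1))\,d\sum_{|j|\le2\ell}\Lambda_{i+j}y_{i+j}\le(1+o(1))\,dU.\tag{17}$$

*Step 3: Lengths near the ends.* Let $i\in\mathcal N\setminus\mathcal N^\circ$. Take $N=\lfloor\frac12\min(D_i,\sqrt\Delta)\rfloor$ and $u$ uniform. For $|j|\le2N$,
$$v(j)\le\frac1{2N+1},\qquad g_i(j)\ge c,\qquad\nu_{i+j}\ge\frac{\Delta^{1/4}}{1+2D_i}.$$
Since $D_i<3\ell$, we have $(1+2D_i)/(2N+1)\le\bar c\Delta^{1/10}$. Therefore (15) and (16) give
$$y_i\le\bar c\,\Delta^{-3/20}dU.\tag{18}$$

*Step 4: Conclusion for $\mu^*$.* Insert (17) and (18) into (10), and use $\sum_iK_{m,i}\le\bar c$. This gives
$$J_m\le(1+o(1))\,dU\sum_{i\in\mathcal N^\circ}\frac{K_{m,i}}{Z(p_i)}+o(1)\,dU.$$
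Now (9) proves (14). The order entered only through Lemma 6, so the factor $d$ can be omitted when $A$ is normal.

*Step 5: The attack $\mu^\infty$.* We claim that, for all $m\in\mathcal N$ and $0\le i\le T$,
$$G_m(i)\le(1+o(1))\sum_n\nu_n^\infty G_n(i).$$
For $i\in\mathcal N^\circ$, this follows from (8) with $\psi=K^*/Z$. For $i\in\mathcal N\setminus\mathcal N^\circ$, Lemma 4 gives $G_m(i)\le\bar cG_i(i)$, while $\nu_i^\infty\ge\Delta^{1/4}$. For $i\notin\mathcal N$, use Lemma 5 and $\nu_{n_1}^\infty,\nu_{n_2}^\infty\ge\Delta^{1/4}$.

Multiplying by $w_i$ and summing gives $J_m\le(1+o(1))\sum_n\nu_n^\infty J_n$. Also $J_{n_1}\le\Delta^{-1/4}\sum_n\nu_n^\infty J_n$. Lemma 3 and (11) complete the proof. ∎

### Proof of Proposition 2

*Test plants.* Fix a small $\epsilon>0$, and let $\mathcal N_\epsilon=\{m\in\mathcal N:D_m\ge\epsilon\Delta\}$. For a frequency $\omega$ to be chosen, put
$$f(j)=\frac1d\sum_{k=1}^d\cos\Big[\Big(k-\frac{d+1}2\Big)\omega j\Big],\qquad\text{so that}\qquad f(j)^2=\frac1{d^2}\sum_{k,k'=1}^de^{\mathrm i(k-k')\omega j}.$$
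For $m\in\mathcal N_\epsilon$, let $J^{(m)}$ be the index (2) with weights
$$w_0=0,\qquad w_i=r_m^{\,i-m}f(i-m)^2/M_m\quad(i\ge1).$$
Lemma 7 applies with $A_0=\sqrt{r_m}\,O$. Here $O$ is block diagonal, with $\lfloor d/2\rfloor$ plane rotations and, if $d$ is odd, one entry $1$. By (6), $y_i=g_m(i-m)f(i-m)^2$ on $\mathcal N$. In particular $y_m=1$.

We have $r_m\beta(p_{n_1})\ge r_m\beta(p_m)>1>r_m\alpha$. So $r_m^iS_{n_1}(i)$ increases up to $i=n_1$, and $r_m^iS_{n_2}(i)$ decreases from $i=n_2$ on. By Lemma 5, each length $i\notin\mathcal N$ contributes at most $\bar cT[g_m(n_1-m)+g_m(n_2-m)]$ to $J^{(m)}$. Hence, for all $\delta\in\mathcal V$,
$$J^{(m)}(\delta)\le\sum_{i\in\mathcal N}g_m(i-m)f(i-m)^2\,\frac{G_\delta(i)}{M_i}+\bar cT^2e^{-c\epsilon^2\Delta}.\tag{19}$$
The last term is exponentially small by (4).

*Averaging.* For numbers $0\le\pi_m\le\bar c$, $m\in\mathcal N_\epsilon$, put
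$$Y(\delta)=\sum_m\pi_mJ^{(m)}(\delta),\qquad\Pi_i=\sum_m\pi_mg_m(i-m)f(i-m)^2.$$
By (19) and the definition of the ratio,
$$Y(\delta)\le\sum_{i\in\mathcal N}\Pi_i\frac{G_\delta(i)}{M_i}+o(1/\Delta),\tag{20}$$
$$\sum_m\pi_m\max_{\mathcal S}J^{(m)}\le\mathcal R_d(\mu)\int Y\,\mathrm d\mu.\tag{21}$$

*Part 1.* Take $\omega=(d\sqrt\Delta)^{-1/2}$ and $\pi_m=1/(\sqrt{2\pi}\,s_mZ(p_m))$. Then $d\omega\to0$ and $\omega\sqrt\Delta\to\infty$.

The first limit gives $f(j)\to1$ for each fixed $j$. By Lemma 4 and (6), $J_m^{(m)}\ge(1-o(1))Z(p_m)$. The left side of (21) is therefore at least $(\kappa-\bar c\epsilon-o(1))\sqrt\Delta$.

We next bound $\Pi_i$. By (6), the terms with $|i-m|>\ell$ sum to $o(1/\Delta)$. If $i\notin\mathcal N^\circ$, there are no other terms. If $i\in\mathcal N^\circ$, then (7) gives
$$\Pi_i\le\frac{1+o(1)}{Z(p_i)}\sum_{j\in\mathbb Z}\frac{e^{-j^2/(2s_i^2)}}{\sqrt{2\pi}\,s_i}f(j)^2+o(1/\Delta).$$
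By Poisson summation, the sum over $j$ equals
$$\frac1{d^2}\sum_{k,k'=1}^d\ \sum_{z\in\mathbb Z}e^{-s_i^2((k-k')\omega+2\pi z)^2/2}\ \le\ \frac1d\sum_{t\in\mathbb Z}e^{-s_i^2\omega^2t^2/2}+\bar ce^{-c\Delta}=\frac{1+o(1)}d.$$
Here we used $d\omega\le\pi$ for the terms with $z\ne0$, and $s_i\omega\to\infty$ in the last step.

By (20), (9) and Lemma 4, every burst has $Y\le(1+o(1))/d$, and burst $n_1$ has $Y=o(1/d)$. By Lemma 3, $Y\le(1+o(1))/d$ on all of $\mathcal S$. Now (21) gives $\mathcal R_d(\mu)\ge(\kappa-\bar c\epsilon-o(1))d\sqrt\Delta$. Since $\epsilon$ is arbitrary, part 1 follows.

*Part 2.* Take $\omega=2\pi/d$ and $\pi_m=1/Z(p_m)\le1$. Now $f(j)^2$ is $1$ if $d$ divides $j$, and $0$ otherwise. By (8),
$$\max_{\mathcal S}J^{(m)}\ge\max_nK_{n,m}=K^*(p_m)+o(1).$$
The left side of (21) is thus at least $(\chi-\bar c\epsilon-o(1))\Delta$. By (6),
$$\Pi_i\le\frac{\mathbf 1\{i\in\mathcal N_\epsilon\}}{Z(p_i)}+\sum_{t\ne0}e^{-ct^2d^2/\Delta}\le\frac{\mathbf 1\{i\in\mathcal N^\circ\}}{Z(p_i)}+\bar c\,\frac{\sqrt\Delta}d.\tag{22}$$
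If $d/\sqrt\Delta\to\infty$, then (20) and (9) give $Y\le1+o(1)$ for every burst, and $Y=o(1)$ for burst $n_1$. By Lemma 3, $Y\le1+o(1)$ on $\mathcal S$. Apply (21) and let $\epsilon\to0$.

*Part 3.* Keep the choices of part 2, with $d$ arbitrary. Fix $\epsilon$ so small that the left side of (21) is at least $\chi\Delta/2$. By (20), (22) and part 1 of Lemma 5, $Y\le\bar c(1+\sqrt\Delta/d)$ on all of $\mathcal V$. Hence
$$\mathcal R_d(\mu)\ge\frac{c\Delta}{1+\sqrt\Delta/d}\ge c\min\{d\sqrt\Delta,\Delta\}.\qquad∎$$

### Proof of Theorem 3, Part 3

Let $\delta\in\mathcal V$ jam the set $B$. Use the test plants above with $d=1$, and fix $\epsilon$ so that $|\mathcal N_\epsilon|\ge c\Delta$. Choose $m\in\mathcal N_\epsilon$ with $|m-|B||\ge c\Delta$. By (19), (6) and part 1 of Lemma 5,
$$J^{(m)}(\delta)\le T\sum_{i\in\mathcal N}e^{-c(i-m)^2/\Delta-c|i-|B||}+e^{-c\Delta}.$$
Every $i$ is at distance at least $c\Delta$ from $m$ or from $|B|$. So $J^{(m)}(\delta)\le e^{-c\Delta}$ by (4), while $J_m^{(m)}\ge1$. ∎

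## References

[1] J. Qin, M. Li, L. Shi, and Y. Kang, "Optimal denial-of-service attack energy management over an SINR-based network," arXiv:1810.02558, 2018. Journal version, with J. Wang and W. X. Zheng, in *Automatica*, 2020. Statement numbers refer to the arXiv version.

[2] H. Zhang, P. Cheng, L. Shi, and J. Chen, "Optimal denial-of-service attack scheduling with energy constraint," *IEEE Trans. Autom. Control*, vol. 60, no. 11, pp. 3023–3028, 2015.

[3] J. Qin, M. Li, L. Shi, and X. Yu, "Optimal denial-of-service attack scheduling with energy constraint over packet-dropping networks," *IEEE Trans. Autom. Control*, vol. 63, no. 6, pp. 1648–1663, 2018.

[4] H. Zhang, Y. Qi, J. Wu, L. Fu, and L. He, "DoS attack energy management against remote state estimation," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 1, pp. 383–394, 2018.

[5] H. Zhang, Y. Qi, and J. Wu, "Optimal jamming power allocation against remote state estimation," in *Proc. American Control Conference*, 2017.

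[6] L. Peng, L. Shi, X. Cao, and C. Sun, "Optimal attack energy allocation against remote state estimation," *IEEE Trans. Autom. Control*, vol. 63, no. 7, 2018.

[7] "Harvest and jam: Optimal self-sustainable jamming attacks against remote state estimation," arXiv:2506.11606, 2025.

[8] Y. Li, D. E. Quevedo, S. Dey, and L. Shi, "SINR-based DoS attack on remote state estimation: A game-theoretic approach," *IEEE Trans. Control Netw. Syst.*, vol. 4, no. 3, pp. 632–642, 2017.

[9] K. Ding, X. Ren, D. E. Quevedo, S. Dey, and L. Shi, "DoS attacks on remote state estimation with asymmetric information," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 2, 2019.

[10] Q. Mairaj ud din, S. G. Bhatti, and Q. Ahmed, "Model-free budgeted attack scheduling for cyber-physical systems," arXiv:2606.28642, 2026.

[11] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, no. 3, 1987.

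[12] T. M. Cover and E. Ordentlich, "Universal portfolios with side information," *IEEE Trans. Inf. Theory*, vol. 42, no. 2, 1996.

[13] Q. Xie and A. R. Barron, "Asymptotic minimax regret for data compression, gambling, and prediction," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, 2000.

[14] P. Borwein and T. Erdélyi, "Nikolskii-type inequalities for shift invariant function spaces," *Proc. Amer. Math. Soc.*, vol. 134, 2006.

[15] T. Erdélyi, C. Musco, and C. Musco, "Fourier sparse leverage scores and approximate kernel learning," arXiv:2006.07340, 2020.

[16] M. Bagnoli and T. Bergstrom, "Log-concave probability and its applications," *Economic Theory*, vol. 26, 2005.
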